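\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Global Convergence for the Inertial Bregman Proximal Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

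\begin{document}
\maketitle

\begin{abstract}
The inertial Bregman proximal difference-of-convex algorithm (iBPDCA) of Chow, Huang, Wu, Zeng and Aviles-Rivero minimizes a difference of convex functions plus a weakly convex term. Their main theorem states that the iterates have finite length and converge to a critical point when a Lyapunov function of two variables has the Kurdyka-{\L}ojasiewicz (KL) property. We give a short, self-contained proof. It tracks one number, the gap between the current Lyapunov value and the next objective value, and bounds each step by a single telescoping difference. The length estimate needs no uniformized KL inequality, no derivative of the Bregman term in the Lyapunov function, and no recursion between step lengths. The same proof applies when the KL property is assumed for the objective instead.
\end{abstract}

\section{Introduction}

This paper concerns the difference-of-convex (DC) composite problem
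\begin{equation}\label{eq:problem}
\min_{\x\in\cX}\ \bigl\{\Psi(\x):=f_1(\x)-f_2(\x)+g(\x)\bigr\}.
\end{equation}
Here $f_1,f_2:\R^n\to\R$ are convex, $g:\R^n\to(-\infty,\infty]$ is proper and lower semicontinuous, the set $\cX$ is closed and convex and has interior points, and $\Psi$ is bounded below. \citet{chow} introduced iBPDCA for this problem with two imaging models in view.

\paragraph{Rician noise removal.} The negative log-likelihood is a convex quadratic minus a convex log-Bessel term. A learned prior supplies $g$, which is then only weakly convex.

\paragraph{Phase retrieval.} For nonnegative intensity data, the least-squares loss is a convex quartic minus a convex quadratic. The gradient of the quartic is not globally Lipschitz, so the proximal step is taken in a Bregman distance.

\medskip
The main theorem of \citet[Theorem~12]{chow} gives convergence of the whole sequence of iterates. Its proof bounds a subgradient of a Lyapunov function $H_\delta$ by two consecutive step lengths and makes the KL inequality uniform over all accumulation points. After treating finite termination separately, it derives a recursion between step lengths from the arithmetic-geometric mean (AM-GM) inequality and sums it.

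\paragraph{Contributions.} We prove all three assertions of that theorem under its own hypotheses, using only textbook facts about convex functions and subgradients.
\begin{itemize}
\item We write each step as the minimization of $\Psi+R_k$, where the remainder $R_k$ is convex and nonnegative. This one description gives the descent estimate, the value and criticality of accumulation points, and a small subgradient of $\Psi$. No Lipschitz estimate for $\nabla f_1$ is needed.
\item If the Lyapunov values $H_k$ decrease to $\zeta$, then
\[
H_k-\zeta=\bigl(H_k-\Psi(\x^{k+1})\bigr)+\bigl(\Psi(\x^{k+1})-\zeta\bigr),
\]
and one of the two summands is at least half of the total. In either case $\|\x^{k+1}-\x^k\|$ is at most a constant times $\Phi(H_k-\zeta)-\Phi(H_{k+1}-\zeta)$, for an explicit function $\Phi$. Finite length follows by summation.
\item The argument accepts the KL property of $\Psi$ in place of that of $H_\delta$. This is the form needed for the plug-and-play variant of the method.
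\end{itemize}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:alg} states the algorithm and the results, Section~\ref{sec:pnp} treats the plug-and-play variant, and Section~\ref{sec:concl} concludes. Standard definitions are in Appendix~\ref{app:prelim}, and the complete proof is in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

Earlier analyses can be grouped by the function to which they apply the KL inequality.

\subsection{KL Analysis of Lyapunov Functions}
The usual template is due to \citet{abs} and \citet{bst}. \citet{wen} adapted it to the proximal DC algorithm with extrapolation, and \citet{takahashi} treated the Bregman version, with convex $g$ in the extrapolated case. The proof of \citet{chow} follows this line. Abstract theorems such as those of \citet{ochs} and \citet{hien} cover many inertial methods. They contain the length estimate, and leave descent, continuity and a subgradient bound for the Lyapunov function to be verified.

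\subsection{KL Analysis of the Objective}
One can sometimes transfer the KL property from an objective to a Lyapunov function and then use the same template; see \citet[Theorem~3.6]{lipong}, \citet[Proposition~3.7]{josz} and \citet[Proposition~2.1]{xu}.

The closest work to ours is that of \citet{qian}, refined by \citet{kanzow}, on nonmonotone methods of the type of \citet{zh}. They apply the KL inequality to the objective while a reference value decreases. Their case distinction compares the objective with the reference value $m$ iterations later, where $m$ depends on the parameters, and leads to double sums over overlapping windows. Given our preparatory results, finite length could also be deduced from Theorem~3.3 and Remark~3.4 of \citet{qian}. Our contribution is an argument that replaces this machinery by a one-step inequality. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[ht]
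\centering\small
\begin{tabular}{l|cccc}
\hline
Proof & Subgradients of & Uniformized KL & AM-GM & Steps coupled\\ \hline
\citet{wen} & Lyapunov function & yes & yes & two\\
\citet{chow} & Lyapunov function & yes & yes & two\\
\citet{qian} & objective & no & yes & a window\\
This paper & objective & no & no & one\\ \hline
\end{tabular}
\caption{Ingredients of the finite-length estimate.}\label{tab:compare}
\end{table}

\subsection{Ideas Used in Our Proof}
Comparing the new energy with half of the old one, and paying for one of the two cases with a square root, is an idea of \citet{merlet} for the backward Euler scheme, where the energy is monotone. We apply it to two different quantities, the new objective value and the old Lyapunov value, so that it also disposes of the inertia. Working with the error of a majorizing model is familiar from majorization-minimization \citep{mairal}. Inequality~\eqref{eq:major} is a form of the Bregman proximal inequality of \citet{ct}. Trapping the iterates near one accumulation point is {\L}ojasiewicz's classical argument, used for algorithms by \citet{ama} and \citet{abs}.

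\section{Inertial Bregman Proximal DC Algorithm}\label{sec:alg}

We fix notation, recall the method with its hypotheses, and then state the convergence results.

\subsection{Notation and Preliminaries}
We write $\widehat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials, and $B(\x,r)$ for an open Euclidean ball.

\begin{definition}[\textbf{Bregman distance}]
If $f$ is convex and differentiable at $\y$, set
\[
D_f(\x,\y):=f(\x)-f(\y)-\langle\nabla f(\y),\x-\y\rangle\ge0 .
\]
\end{definition}

\begin{definition}[\textbf{Limiting critical point}]\label{def:crit}
For differentiable $f_1$, a point $\x\in\cX$ is a limiting critical point of Problem~\eqref{eq:problem} if $\mathbf 0\in\nabla f_1(\x)-\partial f_2(\x)+\partial g(\x)$.
\end{definition}

This is the notion used in the convergence proof of \citet[Appendix~B.3]{chow}; see also Remark~\ref{rem:crit}.

\subsection{The iBPDCA}
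Our assumptions are those of \citet{chow}, with the same numbering.

\begin{assumption}\label{as:1}
Let $h:\R^n\to(-\infty,\infty]$ be proper and lower semicontinuous, and put $\cC:=\operatorname{int}\dom h$.
\begin{itemize}
\item[(i)] The kernel $h$ is $\kappa$-strongly convex with $\kappa>0$, and $\overline{\dom h}=\cX$. It is differentiable on $\cC$, and $\nabla h$ is Lipschitz on bounded subsets of $\cC$.
\item[(ii)] The function $f_1$ is continuously differentiable, and $D_{f_1}\le LD_h$ on $\cC\times\cC$.
\item[(iii)] The function $g+\frac\eta2\|\cdot\|^2$ is convex for some $\eta\ge0$, and $\dom g$ meets $\cC$.
\item[(iv)] The sublevel sets of $\Psi$ in $\cX$ are bounded.
\item[(v)] The function $\lambda g+h$ is supercoercive for each $\lambda>0$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:domain}
\citet{chow} impose the Lipschitz condition in (i) on bounded subsets of $\R^n$. Taken literally, this gives $\cC=\cX=\R^n$. Our wording also allows a boundary. In that case (i) shows that $h$ and $\nabla h$ extend continuously from $\cC$ to $\cX$. The extension of $h$ is $h$ itself, since the value of a closed proper convex function at a point is its limit along a segment from an interior point \citep[Theorem~7.5]{rock}. In both cases, $\dom h=\cX$ and $D_h$ is defined and continuous on $\cX\times\cX$.
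\end{remark}

Given a point $\y$ and a subgradient $\xi$ of $f_2$, the method solves the subproblem
\begin{equation}\label{eq:sub}
\min_{\bu\in\cX}\ \Bigl\{g(\bu)+\langle\nabla f_1(\y)-\xi,\bu-\y\rangle+\tfrac1\lambda D_h(\bu,\y)\Bigr\}.
\end{equation}

\begin{assumption}\label{as:2}
For each $\y\in\dom h$ and each $\xi$ in the range of $\partial f_2$, the solutions of \eqref{eq:sub} lie in $\cC$.
\end{assumption}

Algorithm~\ref{alg:main} is iBPDCA without its stopping test. The original resets $\y^k$ to $\x^k$ when the extrapolated point leaves $\cC$, which amounts to the admissible choice $\beta_k=0$.

\begin{algorithm}[ht]
\caption{iBPDCA \citep{chow}}\label{alg:main}
\begin{algorithmic}[1]
\State Fix $0<\epsilon\le\delta<1$, a step size with $1/\lambda>\max\{\delta+\eta/\kappa,\,L\}$, and $\x^{-1}=\x^0\in\cC$.
\For{$k=0,1,2,\dots$}
\State Pick $\beta_k\in[0,1)$ so that $\y^k:=\x^k+\beta_k(\x^k-\x^{k-1})$ lies in $\cC$ and
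\begin{equation}\label{eq:ls}
D_h(\x^k,\y^k)\le\lambda(\delta-\epsilon)D_h(\x^{k-1},\x^k).
\end{equation}
\State Pick $\xi^k\in\partial f_2(\x^k)$, and let $\x^{k+1}$ solve \eqref{eq:sub} with $(\y,\xi)=(\y^k,\xi^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of iBPDCA}
From now on $\{\x^k\}$ is generated by Algorithm~\ref{alg:main}, and $\Omega$ is its set of accumulation points. The Lyapunov function and its values along the iteration are
\[
H_\delta(\x,\y):=\Psi(\x)+\delta D_h(\y,\x),\qquad H_k:=H_\delta(\x^k,\x^{k-1}),
\]
with $H_\delta=+\infty$ outside $\cX\times\cX$. We introduce the remainder
\begin{equation}\label{eq:R}
R_k(\bu):=\bigl[f_2(\bu)-f_2(\x^k)-\langle\xi^k,\bu-\x^k\rangle\bigr]
+\bigl[\tfrac1\lambda D_h(\bu,\y^k)-D_{f_1}(\bu,\y^k)\bigr]
\end{equation}
and the constants
\[
\rho:=\frac1\lambda-\frac\eta\kappa>\delta,\qquad
\theta:=1-\frac\delta\rho>0,\qquad
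a:=\frac{2}{\sqrt{\kappa\epsilon}} .
\]
The first lemma, proved in Appendix~\ref{pf:descent}, describes one step and defines the gap $\sigma_k$ in which everything else is measured.

\begin{lemma}[\textbf{Majorization and descent}]\label{lem:descent}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $k\ge1$. Then $R_k$ is convex and nonnegative on $\cC$, the point $\x^{k+1}$ minimizes $\Psi+R_k$ over $\cX$, and
\begin{equation}\label{eq:major}
\Psi(\x^{k+1})+\rho D_h(\bu,\x^{k+1})\le\Psi(\bu)+R_k(\bu)\qquad\text{for all }\bu\in\cX.
\end{equation}
Moreover, $\sigma_k:=\sqrt{H_k-\Psi(\x^{k+1})}$ is well defined, and
\begin{equation}\label{eq:gap}
\|\x^{k+1}-\x^k\|+\|\x^k-\x^{k-1}\|\le a\sigma_k,\qquad
\theta\sigma_k^2\le H_k-H_{k+1}.
\end{equation}
\end{lemma}

Passing to the limit in \eqref{eq:major} gives the next result; see Appendix~\ref{pf:cluster}.

\begin{proposition}[\textbf{Accumulation points}]\label{prop:cluster}
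Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Then $\sigma_k\to0$, the sequences $H_k$ and $\Psi(\x^k)$ have a common finite limit $\zeta$, and $\Omega\ne\emptyset$. Each $\x^*\in\Omega$ lies in $\cC$ and satisfies $\Psi(\x^*)=\zeta$ and
\begin{equation}\label{eq:crit}
\xi^*-\nabla f_1(\x^*)\in\widehat\partial g(\x^*)\quad\text{for some }\xi^*\in\partial f_2(\x^*).
\end{equation}
In particular, $\x^*$ is a limiting critical point of Problem~\eqref{eq:problem}.
\end{proposition}

The global theorem has one more hypothesis.

\begin{assumption}\label{as:3}
(i) On some open set containing all limiting critical points of Problem~\eqref{eq:problem}, $f_2$ has a locally Lipschitz gradient. (ii) The second derivative of $h$ exists on $\cC$ and is bounded on its compact subsets.
\end{assumption}

Under part (i), the remainder is of order $\sigma_k^2$ on a ball of radius about $\sigma_k$. Convexity turns this into a gradient bound, as shown in Appendix~\ref{pf:slope}.

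\begin{lemma}[\textbf{Subgradient bound}]\label{lem:slope}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}(i) hold, and let $\x^*\in\Omega$. There are $r,b>0$ such that, for all sufficiently large $k$ with $\x^k\in B(\x^*,r)$, some $\w^{k+1}\in\widehat\partial\Psi(\x^{k+1})$ satisfies $\|\w^{k+1}\|\le b\sigma_k$.
\end{lemma}

We can now state the main theorem, which is proved in Appendix~\ref{pf:main}. With the hypothesis on $H_\delta$, it is Theorem~12 of \citet{chow}.

\begin{theorem}[\textbf{Global convergence of iBPDCA}]\label{thm:main}
Let Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold, and let $H_\delta$ or $\Psi$ be a KL function. Then:
\begin{itemize}
\item[(i)] $\dist\bigl((\mathbf 0,\mathbf 0),\partial H_\delta(\x^k,\x^{k-1})\bigr)\to0$.
\item[(ii)] The accumulation points of $\{(\x^k,\x^{k-1})\}$ form the set $\{(\x,\x):\x\in\Omega\}$, on which $H_\delta$ equals $\zeta$.
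\item[(iii)] $\sum_{k\ge1}\|\x^k-\x^{k-1}\|<\infty$, and $\x^k$ converges to a limiting critical point $\x^*$ of Problem~\eqref{eq:problem}. This point also satisfies $\mathbf 0\in\partial\Psi(\x^*)$.
\end{itemize}
Assumption~\ref{as:3}(ii) is needed only for assertion (i).
\end{theorem}

\begin{remark}\label{rem:crit}
Appendix~A of \citet{chow} also calls the solutions of $\mathbf 0\in\partial\Psi(\x)$ critical points. The two notions agree where $f_2$ is continuously differentiable, but Assumption~\ref{as:3}(i) must refer to Definition~\ref{def:crit}, or the theorem is false. Indeed, on $\R$ take $f_1=h=x^2/2$, $f_2=|x|$, $g=0$, $x^0=0$ and $\xi^k=0$. Then $H_\delta$ is semialgebraic, hence KL, and $f_2$ is smooth near the solutions $\pm1$ of $0\in\partial\Psi(x)$. Yet $x^k=0$ for all $k$, and $\partial H_\delta(0,0)=\{(\pm1,0)\}$.
\end{remark}

\section{Plug-and-Play iBPDCA}\label{sec:pnp}

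For a Legendre kernel $h$, the plug-and-play method of \citet{chow} replaces the subproblem by $\x^{k+1}=\mathcal D_\gamma(\mathbf p^k)$. Here $\mathcal D_\gamma$ is a denoiser, and $\mathbf p^k\in\cC$ is determined by
\[
\nabla h(\mathbf p^k)=\nabla h(\y^k)-\lambda\bigl(\nabla f_1(\y^k)-\xi^k\bigr).
\]
Their analysis of this method addresses the KL property of the objective, whereas their global theorem asks for that of $H_\delta$. Theorem~\ref{thm:main} requires no passage from one to the other. We take the properties of the denoiser as hypotheses.

\begin{corollary}[\textbf{Convergence of PnP-iBPDCA}]
Suppose that $\mathcal D_\gamma(\mathbf p)$ minimizes $\phi_\gamma+D_h(\cdot,\mathbf p)$ for every $\mathbf p\in\cC$, and that Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3}(i) hold with $g=\phi_\gamma/\lambda$. If $\Psi$ is a KL function, then the plug-and-play iterates have finite length and converge to a point $\x^*$ with $\mathbf 0\in\partial\Psi(\x^*)$.
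\end{corollary}

\begin{proof}
Up to an additive constant, $\phi_\gamma+D_h(\cdot,\mathbf p^k)$ is $\lambda$ times the objective of \eqref{eq:sub} with data $(\y^k,\xi^k)$. The iterates are therefore those of Algorithm~\ref{alg:main}, and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

The gap $\sigma_k$ controls the step length, the decrease of the Lyapunov values and a subgradient of the objective. Comparing $\sigma_k^2$ with $(H_k-\zeta)/2$ then proves global convergence of iBPDCA by a telescoping sum. This last argument does not use the DC or Bregman structure, so it is available for other methods that satisfy the same estimates.

\appendix

\section{Preliminaries from Nonsmooth Analysis}\label{app:prelim}

\subsection{Subdifferentials}
Let $F$ be proper and lower semicontinuous, and finite at $\x$. We have $\w\in\widehat\partial F(\x)$ when
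\[
F(\bu)\ge F(\x)+\langle\w,\bu-\x\rangle-o(\|\bu-\x\|)\qquad\text{as }\bu\to\x .
\]
The set $\partial F(\x)$ consists of the limits of vectors $\w^j\in\widehat\partial F(\x^j)$ with $\x^j\to\x$ and $F(\x^j)\to F(\x)$. It contains $\widehat\partial F(\x)$.

If $G$ is differentiable at $\x$, the definition gives $\widehat\partial(F+G)(\x)=\widehat\partial F(\x)+\nabla G(\x)$. In particular, $-\nabla G(\x)\in\widehat\partial F(\x)$ at a local minimizer of $F+G$, which we call Fermat's rule. For convex functions, both subdifferentials equal the one of convex analysis. A convex function that is finite on $\R^n$ is continuous, and its subdifferential is locally bounded with closed graph \citep[Theorems~10.1, 24.4 and 24.7]{rock}.

\subsection{Kurdyka-{\L}ojasiewicz Property}
\begin{definition}[\textbf{KL property}]
A proper lower semicontinuous function $F$ has the KL property at $\x^*$ if there are $\tau>0$ and a continuous concave function $\varphi:[0,\tau)\to[0,\infty)$, vanishing at $0$ and with a continuous positive derivative on $(0,\tau)$, such that
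\[
\varphi'\bigl(F(\x)-F(\x^*)\bigr)\,\dist\bigl(\mathbf 0,\partial F(\x)\bigr)\ge1
\]
for all $\x$ near $\x^*$ with $0<F(\x)-F(\x^*)<\tau$. It is a KL function if this holds at every $\x^*$ with $\partial F(\x^*)\neq\emptyset$.
\end{definition}

\section{Proofs for Section~\ref{sec:alg}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:descent} (Majorization and descent)}\label{pf:descent}
For $k\ge1$ we have $\x^k\in\cC\cap\dom g$, by Assumptions~\ref{as:1}(iii) and~\ref{as:2}. Both $f_2$ and $h/\lambda-f_1$ are convex on $\cC$, the latter because $D_{f_1}\le D_h/\lambda$. Each bracket in \eqref{eq:R} is one of these functions minus a supporting affine function. So $R_k$ is convex and nonnegative on $\cC$.

Up to a constant, $\Psi+R_k$ is the objective of \eqref{eq:sub} with data $(\y^k,\xi^k)$, so $\x^{k+1}$ minimizes it. The function $\Psi+R_k-\rho D_h(\cdot,\x^{k+1})$ equals $g+\frac\eta\kappa h$ plus an affine function, and is therefore convex. It has $\mathbf 0$ as a subgradient at $\x^{k+1}$, since the subtracted term has zero gradient there. Hence $\x^{k+1}$ minimizes this function too. Dropping $R_k(\x^{k+1})\ge0$ gives \eqref{eq:major}.

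By \eqref{eq:ls}, $R_k(\x^k)\le\frac1\lambda D_h(\x^k,\y^k)\le(\delta-\epsilon)D_h(\x^{k-1},\x^k)$. Thus \eqref{eq:major} at $\bu=\x^k$ yields
\[
\epsilon D_h(\x^{k-1},\x^k)+\rho D_h(\x^k,\x^{k+1})\le H_k-\Psi(\x^{k+1})=\sigma_k^2 .
\]
The first inequality in \eqref{eq:gap} follows because $\rho\ge\epsilon$ and $D_h(\x,\y)\ge\frac\kappa2\|\x-\y\|^2$. The second follows from
\[
H_k-H_{k+1}=\sigma_k^2-\delta D_h(\x^k,\x^{k+1})\ge(1-\delta/\rho)\,\sigma_k^2 . \tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:cluster} (Accumulation points)}\label{pf:cluster}
By \eqref{eq:gap}, $\{H_k\}_{k\ge1}$ is nonincreasing, and $\inf_\cX\Psi\le\Psi(\x^k)\le H_k\le H_1$. So $\{\x^k\}$ is bounded and $H_k$ has a finite limit $\zeta$. Then \eqref{eq:gap} gives $\sigma_k\to0$, and $\Psi(\x^{k+1})=H_k-\sigma_k^2\to\zeta$.

Let $\x^*\in\Omega$, and take a subsequence along which $\x^k\to\x^*$ and $\xi^k\to\xi^*\in\partial f_2(\x^*)$. Along it $\y^k\to\x^*$, by \eqref{eq:gap}. Hence $R_k$ converges pointwise on $\cX$ to the function $R_*$ given by \eqref{eq:R} with $(\x^*,\x^*,\xi^*)$ in place of $(\x^k,\y^k,\xi^k)$. Lower semicontinuity and \eqref{eq:major} give
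\[
\Psi(\x^*)\le\zeta\le\Psi(\bu)+R_*(\bu)\qquad\text{for all }\bu\in\cX .
\]
Since $R_*(\x^*)=0$, this shows that $\Psi(\x^*)=\zeta$ and that $\x^*$ minimizes $\Psi+R_*$. In other words, $\x^*$ solves \eqref{eq:sub} with data $(\x^*,\xi^*)$. Assumption~\ref{as:2} gives $\x^*\in\cC$, and Fermat's rule gives \eqref{eq:crit}. \qed

\subsection{Proof of Lemma~\ref{lem:slope} (Subgradient bound)}\label{pf:slope}
By Proposition~\ref{prop:cluster} and Assumption~\ref{as:3}(i), there is a ball $B(\x^*,2r)\subset\cC$ on which $\nabla f_2$ and $\nabla h/\lambda$ have a common Lipschitz constant $\ell>0$. Suppose that $\x^k\in B(\x^*,r)$ and that $k$ is so large that $a\sigma_k<r/2$. Then $\x^{k+1}$ and $\y^k$ lie in $B(\x^*,2r)$. As $\x^{k+1}$ minimizes $\Psi+R_k$, Fermat's rule gives
\[
\w^{k+1}:=-\nabla R_k(\x^{k+1})\in\widehat\partial\Psi(\x^{k+1}).
\]
Take $t\in(a\sigma_k,r/2)$. By \eqref{eq:gap}, any $\bu$ with $\|\bu-\x^{k+1}\|=t$ is within $2t$ of both $\x^k$ and $\y^k$, and so lies in $B(\x^*,2r)$. Since $R_k$ is convex and nonnegative there,
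\[
\langle-\w^{k+1},\bu-\x^{k+1}\rangle\le R_k(\bu)\le\tfrac\ell2\|\bu-\x^k\|^2+\tfrac\ell2\|\bu-\y^k\|^2\le4\ell t^2 .
\]
Maximizing over $\bu$ gives $\|\w^{k+1}\|\le4\ell t$. Let $t\downarrow a\sigma_k$ and set $b:=4\ell a$. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Global convergence of iBPDCA)}\label{pf:main}
Fix $\x^*\in\Omega$. Since $f_2$ is differentiable at $\x^*$, \eqref{eq:crit} says that $\mathbf 0\in\widehat\partial\Psi(\x^*)$. We have $H_\delta(\x,\y)\ge\Psi(\x)$, with equality when $\y=\x\in\cC$. Hence, for $\x\in\cC$,
\[
\w\in\widehat\partial\Psi(\x)\quad\Longrightarrow\quad(\w,\mathbf 0)\in\widehat\partial H_\delta(\x,\x).
\]
We may therefore use the KL property of $H_\delta$ at $(\x^*,\x^*)$ along the diagonal, or that of $\Psi$ at $\x^*$. After shrinking the radius $r$ of Lemma~\ref{lem:slope}, either one gives
\begin{equation}\label{eq:KL}
\varphi'\bigl(\Psi(\x)-\zeta\bigr)\|\w\|\ge1
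\quad\text{if }\x\in B(\x^*,2r),\ \ 0<\Psi(\x)-\zeta<\tau,\ \ \w\in\widehat\partial\Psi(\x).
\end{equation}

(iii) Put $e_k:=H_k-\zeta$, which decreases to $0$. On $[0,\tau)$ define the continuous, increasing, concave function
\[
\Phi(t):=2b\,\varphi(t/2)+2\sqrt{2t},\qquad\text{so that}\qquad
\Phi'(t)=b\,\varphi'(t/2)+\sqrt{2/t}\quad(t>0).
\]
Choose $K\geq1$ so that, for $k\ge K$, Lemma~\ref{lem:slope} applies, $e_k<\tau$ and $a\sigma_k<r$. We claim that
\begin{equation}\label{eq:key}
\theta\sigma_k\le\Phi(e_k)-\Phi(e_{k+1})\qquad\text{whenever }k\ge K\text{ and }\x^k\in B(\x^*,r).
\end{equation}
If $e_k=0$, both sides vanish by \eqref{eq:gap}. Otherwise, consider the identity
\[
e_k=\sigma_k^2+\bigl(\Psi(\x^{k+1})-\zeta\bigr).
\]
If $\sigma_k^2\ge e_k/2$, then $\sigma_k\sqrt{2/e_k}\ge1$. If not, then $e_k/2<\Psi(\x^{k+1})-\zeta<\tau$. Since $\varphi'$ is nonincreasing, \eqref{eq:KL} at $(\x^{k+1},\w^{k+1})$ then gives $b\sigma_k\varphi'(e_k/2)\ge1$. In both cases $\sigma_k\Phi'(e_k)\ge1$. By \eqref{eq:gap} and concavity,
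\[
\theta\sigma_k\le\Phi'(e_k)\,\theta\sigma_k^2\le\Phi'(e_k)(e_k-e_{k+1})\le\Phi(e_k)-\Phi(e_{k+1}),
\]
which proves \eqref{eq:key}.

Let $V_k:=\|\x^k-\x^*\|+\frac a\theta\Phi(e_k)$. If $k\ge K$ and $V_k<r$, then \eqref{eq:gap} and \eqref{eq:key} give $V_{k+1}\le V_k$. Since $\x^*\in\Omega$ and $\Phi(e_k)\to0$, some $N\ge K$ has $V_N<r$. So $V_k<r$ for all $k\ge N$, and summing \eqref{eq:key} gives
\[
\sum_{k\ge N}\|\x^{k+1}-\x^k\|\le a\sum_{k\ge N}\sigma_k\le\frac a\theta\,\Phi(e_N)<\infty .
\]
Thus $\x^k$ converges. Its limit is $\x^*$, which is a limiting critical point by Proposition~\ref{prop:cluster}.

(ii) By (iii), $\Omega=\{\x^*\}$ and $(\x^k,\x^{k-1})\to(\x^*,\x^*)$. Also $H_\delta(\x^*,\x^*)=\Psi(\x^*)=\zeta$.

(i) By (iii) and Lemma~\ref{lem:slope}, $\w^k\in\widehat\partial\Psi(\x^k)$ is defined for all large $k$ and tends to $\mathbf 0$. Under Assumption~\ref{as:3}(ii), the map $(\x,\y)\mapsto D_h(\y,\x)$ is differentiable on $\cC\times\cC$. Adding $\delta$ times its gradient to $(\w^k,\mathbf 0)$ gives
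\[
\Bigl(\w^k+\delta\nabla^2h(\x^k)(\x^k-\x^{k-1}),\ \ \delta\bigl(\nabla h(\x^{k-1})-\nabla h(\x^k)\bigr)\Bigr)\in\widehat\partial H_\delta(\x^k,\x^{k-1}).
\]
This vector tends to zero, because $\x^k\to\x^*\in\cC$ and $\nabla^2h$ is bounded near $\x^*$. \qed

\end{document}
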